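# The Lasserre System applied to Vertex Cover: Borsuk Graphs over High-Dimensional Expanders and a Polylogarithmic Trade-off between Level and Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the integrality gap of VERTEX COVER moves away from 2 as the level of the Lasserre system grows. We prove that there is an absolute constant $c>0$ such that, for all $1\le r<N$, some $N$-vertex graph has integrality gap at least $2-6(\ln(N/r))^{-c}$ at level $r$. In particular, a gap of $2-\epsilon$ survives $N/\exp(\mathrm{poly}(1/\epsilon))$ levels, and it does so on graphs of maximum degree $\exp(\mathrm{poly}(1/\epsilon))$. The same bounds follow for the weaker Sherali-Adams and Sherali-Adams SDP systems.

Our exponent $c$ is small and is not optimized. A rounding algorithm of Manurangsi and Trevisan shows that it cannot exceed $1/2$, so the trade-off has the correct form. The instances are Borsuk graphs for a non-Euclidean norm, built over a sparse high-dimensional expander. Their construction is probabilistic.

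## 1 Introduction

In the VERTEX COVER problem one looks for a smallest set of vertices that touches every edge of a given $N$-vertex graph. A maximal matching gives approximation ratio 2, and semidefinite programming gives $2-\Theta(1/\sqrt{\log N})$ [Kar09]. NP-hardness was proved for the factor $1.36$ in [DS05] and for every factor below $\sqrt2$ in [KMS18]. Hardness of the factor $2-\epsilon$ was derived from the Unique Games Conjecture in [KR08], and a recent preprint of OpenAI [Ope26] proves it unconditionally.

Lift-and-Project systems allow a finer question. Their level-$r$ relaxations have size about $\binom{N}{O(r)}$ and become exact at level $N$. Somewhere between constant and linear levels the integrality gap must therefore descend from $2-o(1)$ to 1, and one would like to know at what rate. The strongest of the usual systems is that of Lasserre, also called Sum-of-Squares.

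For linear programs, a gap of $2-\epsilon$ is known to survive $\Omega(N)$ rounds of the Lovász-Schrijver system [STT07] and $N^{\delta(\epsilon)}$ levels of the Sherali-Adams system [CMM09]. For semidefinite programs it survives $\Omega(\sqrt{\log N/\log\log N})$ rounds of $LS_+$ [GMPT07]. Benabbas, Georgiou and Magen [BGM10] proved it for level 5 of the Sherali-Adams SDP system. They conjectured a gap of $2-o(1)$ at level $(\sqrt{\log N/\log\log N})^{1-\epsilon_0}$.

For the Lasserre system, Schoenebeck [Sch08] obtained $7/6-\epsilon$ at a linear level and Tulsiani [Tul09] obtained $1.36$ at level $N^\delta$. Tulsiani's method carries gaps through reductions, so it is natural to apply it to [Ope26]. That reduction raises the instance size to a power that grows with $1/\epsilon$, and hence this route stops at level $N^{\delta(\epsilon)}$. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/2$ and $K=\exp(\epsilon^{-C})$. For every integer $N\ge K$ there is a simple unweighted graph with $N$ vertices and maximum degree at most $K$ such that*

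*(a) every vertex cover has at least $(1-\epsilon)N$ vertices, and*

*(b) the level-$\lfloor N/K\rfloor$ Lasserre relaxation has value at most $(1/2+\epsilon)N$.*

Here $\epsilon$ may depend on $N$, and this gives a bound at every level.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, for all integers $1\le r<N$, the level-$r$ Lasserre relaxation of* VERTEX COVER *has integrality gap at least*
$$2-\frac{6}{(\ln (N/r))^{c}}$$
*on some $N$-vertex graph. The same holds for level $r$ of the Sherali-Adams and Sherali-Adams SDP systems.*

For example, the gap is $2-1/(\log N)^{\Omega(1)}$ at level $N/2^{\sqrt{\log N}}$, it is $2-1/(\log\log N)^{\Omega(1)}$ at level $N/\log N$, and it is $2-o(1)$ at every level $o(N)$. In particular, Conjecture 8.3 of [BGM10] holds.

In the other direction, Manurangsi and Trevisan [MT18] round $N/2^{\Omega(s^2)}$ levels of the Lasserre system to a $(2-\Omega(1/s))$-approximation. Thus, for $r$ and $N/r$ above a constant, the worst-case gap is
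$$2-(\log (N/r))^{-\Theta(1)}.$$
We do not determine the exponent. Their algorithm corresponds to $C=2$, while our $C$ is very large.

**Outline of the method:** In a Borsuk graph, two vectors are adjacent when their sum is short. Our vectors are functions $h(x)$ of an assignment $x$ to an unsatisfiable linear system that the Lasserre system cannot refute. The length of $h$ is its largest absolute value on locally consistent assignments. Each $h$ is a sum of $d=\mathrm{poly}(1/\epsilon)$ bounded random terms, and "short" means at most $2t$, where $t=\epsilon\sqrt d$. The vertices with $h(x)\le t$ behave like a vertex cover of density close to $1/2$. This gives the Lasserre solution.

Two devices keep the graph small. First, the $d$ terms are attached to the nodes of a face of a sparse high-dimensional expander, so the number of faces is linear in the size of the system. Each node is responsible for all variables in its neighborhood, and there are $\exp(\mathrm{poly}(1/\epsilon))$ of them. Allowing arbitrary functions of these variables would cost two more exponentials. The second device avoids this: a term reads only $\mathrm{poly}(1/\epsilon)$ bits, taken from encodings of neighborhoods and from proofs of proximity that they are consistent.

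Suppose there is a large independent set. The distance to it is a function of large variance, and its smoothed gradient suggests values for the bits read by each term. We decode these suggestions into short lists of assignments to entire neighborhoods. The key property is stability in the worst case: replacing *any* one node of a face removes list entries for only a few terms. The label suggested for a node therefore persists on all adjacent faces. A Loomis-Whitney type inequality shows that few labels can be this persistent, and these labels satisfy too much of the linear system.

**Comparison to other works:** The closest earlier work is [Ope26]. We take from it the idea of joining sums of random local weights when they nearly cancel on all consistent labelings. We also take the idea of decoding from the gradient of a distance function. There the terms are indexed by independent constraints, and the analysis fixes most of them. On a sparse complex, fixing a single node leaves a small satisfiable instance, so the decoding must be done differently. The view of Borsuk graphs as near-matchings for strong relaxations is that of [BGM10].

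Several other ingredients are borrowed. The pseudo-expectation is that of Grigoriev [Gri01] and Schoenebeck [Sch08], applied to a shifted Tanner code [Tan81], and we transfer it as in [Tul09]. Giving a node an opinion on its whole neighborhood, and then composing with a proof of proximity, follows Dinur [Din07]. Lemma 8.1 is a variant of the argument of Feige and Kilian [FK00] and of the local step in direct product testing [IKW12, DS14]. High-dimensional expanders replace product spaces in [DK17, BMV25], and [EO26] uses them to refute a conjecture of Steurer on separated sets of vectors.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_1$ for its $\ell_1$ norm. Constants hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

**Definition 2.1.** (*Mixing complexes*) A $d$-partite complex is a set $X\subseteq V_1\times\dots\times V_d$, where the $V_i$ are disjoint. Its elements $\sigma=(\sigma_1,\dots,\sigma_d)$ are *faces*, and the elements of $V_i$ are *nodes of type* $i$. We write $|\sigma\setminus\sigma'|$ for the number of types in which two faces differ, and call the faces *adjacent* if this number is 1.

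The complex is *$\gamma$-mixing* if the following holds for all types $i\ne j$. Let $\sigma$ be a uniform face, conditioned on any possible values of the nodes of any set of other types. Then for all nonnegative $f,f'$,
$$\mathbb E[f(\sigma_i)f'(\sigma_j)]\le \mathbb E f(\sigma_i)\,\mathbb E f'(\sigma_j)+\gamma\sqrt{\mathbb E f(\sigma_i)^2\,\mathbb E f'(\sigma_j)^2}.\tag{1}$$

We use the complexes of Kaufman and Oppenheim (Theorem 1.4 in the arXiv version of [KO18]; see also [HS19]).

**Theorem 2.2.** *Let $d\ge3$ and let $q>(d-2)^2$ be prime. There is a number $D$ such that for every $s\ge d$ there is a $d$-partite complex with $|SL_d(\mathbb F_q[T]/(T^s))|$ faces, each node lying in exactly $D$ faces, with the following property. Fix at most $d-2$ nodes of a face. Form a weighted graph by drawing a uniform face containing them and joining two random distinct nodes among its remaining ones. The random walk on this graph has second largest eigenvalue at most $1/(\sqrt q-d+2)$.*

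**Corollary 2.3.** *Let $d\ge3$ and $0<\gamma<1$. There are $q\le 8d^2/\gamma^2$ and $D\le q^{d^3}$ such that, for every $M_0\ge q^{d^3}$, there is a $\gamma$-mixing $d$-partite complex with $M\in[M_0/q^{d^2},M_0]$ faces in which every node lies in exactly $D$ faces.*

The short deduction is in Section 10. We also need proofs of proximity of polynomial size. The notion is from [BGH+06, DR06], and the following form is due to Dinur [Din07].

**Theorem 2.4.** *There are absolute constants $q_0$ and $\rho_0\in(0,1]$ with the following property. For every satisfiable Boolean circuit of size $S$ there is a list of $\mathrm{poly}(S)$ tests, each reading $q_0$ bits from the input and from $\mathrm{poly}(S)$ proof bits, such that*

*(a) every satisfying input has a proof that passes all tests;*

*(b) if an input has relative distance $\delta$ from the set of satisfying inputs, then every proof fails at least a $\rho_0\delta$ fraction of the tests.*

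The next lemma collects two standard properties of Gaussian smoothing. It is proved in Section 10.

**Lemma 2.5.** *Let $F$ be a bounded Lipschitz function on a Euclidean space, let $0<\kappa<1$, and let $g,g'$ be independent standard Gaussian vectors. Put $u_F(g)=\mathbb E_{g'}(\nabla F)(\sqrt{1-\kappa}\,g+\sqrt\kappa\,g')$. Then*

*(a) $|u_F(g)|^2\le\|F\|_\infty^2/\kappa$ for every $g$;*

*(b) $\mathrm{Var}\,F\le\mathbb E|u_F|^2+\kappa\,\mathbb E|\nabla F|^2$.*

Finally, random choice gives the following objects. For (c), take a Cayley graph of $\mathbb F_2^{\log_2 d}$ with random distinct nonzero generators [AR94].

**Fact 2.6.** *(a) There is an injective linear code $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{O(m)}$ of relative distance at least $1/4$.*

*(b) There are unit vectors $e(a)\in\mathbb R^p$, $a\in\{0,1\}^\ell$, with $p=O(d^2\ell)$ and $|\langle e(a),e(a')\rangle|\le1/d$ for $a\neq a'$.*

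*(c) There is an absolute constant $C_0\ge1$ such that, if $d$ is a power of two and $\Delta=\lceil C_0\lambda^{-2}\log_2 d\rceil<d$, then some simple $\Delta$-regular graph on $[d]$ has all nontrivial normalized eigenvalues in $[-\lambda,\lambda]$.*

## 3 Strong relaxations for VERTEX COVER

Let $G=(V,E)$ be a graph, and let $\mathbf y$ be indexed by sets of at most $2r+1$ vertices. The matrix $M_r(\mathbf y)$ has entries $y_{S\cup T}$ for $|S|,|T|\le r$, and $(\mathbf y_{+i})_S=y_{S\cup\{i\}}$. The level-$r$ Lasserre relaxation is
$$\begin{array}{lll}\min&\sum_{i\in V}y_{\{i\}}\\ \text{s.t.}&M_r(\mathbf y_{+i}+\mathbf y_{+j}-\mathbf y)\succeq0&\forall ij\in E\\ &M_r(\mathbf y_{+i})\succeq0,\quad M_r(\mathbf y-\mathbf y_{+i})\succeq0&\forall i\in V\\ &M_r(\mathbf y)\succeq0,\quad y_\emptyset=1.\end{array}\tag{2}$$
The matrices that define the level-$r$ Sherali-Adams and Sherali-Adams SDP relaxations in [BGM10] are principal submatrices of these. So a solution of (2) is feasible for both.

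A *pseudo-expectation of degree $W$* is a linear functional $\tilde{\mathbb E}$ on the real functions of degree at most $W$ of a string of bits $x$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le W/2$.

Let $U$ be a set of at most $W/4$ bits. The indicator $1_a$ of the event $x|_U=a$ is its own square, so the numbers $\tilde{\mathbb E}1_a$ form a distribution on $\{0,1\}^U$. We denote its support by $\mathcal S(U)$. These distributions have consistent marginals. Hence restriction maps $\mathcal S(U)$ *onto* $\mathcal S(U')$ whenever $U'\subseteq U$.

**Fact 3.1.** *Suppose that every vertex $i$ has a 0/1 function $f_i$ of a set $U_i$ of at most $u\le W/8$ bits, and that $f_i+f_j\ge1$ on $\mathcal S(U_i\cup U_j)$ for every edge $ij$. Then $y_S=\tilde{\mathbb E}\prod_{i\in S}f_i$ satisfies (2) for every $r\le W/(4u)$.*

*Proof.* Every quadratic form of a matrix in (2) equals $\tilde{\mathbb E}[\phi f^2]$, where $\deg f\le ru\le W/4$. Here $\phi$ is a function of a set $U$ of at most $2u$ bits and is nonnegative on $\mathcal S(U)$. Write $\phi=\sum_a\phi(a)1_a$. For every $a$ we have $\tilde{\mathbb E}[1_af^2]=\tilde{\mathbb E}(1_af)^2\ge0$. For $a\notin\mathcal S(U)$, Cauchy-Schwarz gives $\tilde{\mathbb E}[1_af^2]^2\le\tilde{\mathbb E}[1_a]\,\tilde{\mathbb E}[f^4]=0$. Thus $\tilde{\mathbb E}[\phi f^2]\ge0$. $\square$

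## 4 Local Distributions on a High-Dimensional Expander

Let $X$ be a $\gamma$-mixing complex with $M$ faces, each node lying in $D$ of them. Place $b$ bits on every face, and let $x$ denote an assignment to all $bM$ bits. For $v\in V_1\cup V_2$, let $Z_v$ be the set of $bD$ bits on the faces containing $v$.

We give each such $v$ a set $\Sigma_v\subseteq\{0,1\}^{Z_v}$ of *labels*. A choice of one label for each $v$ *satisfies* a face $\sigma$ if the labels of $\sigma_1$ and $\sigma_2$ agree on the $b$ bits of $\sigma$.

**Lemma 4.1.** *Let $0<\zeta<1$, $b=\lceil4/\zeta\rceil$, $\beta=1/(10b)$ and $W=\beta^2M/8$. Assume that $\gamma\le\beta/4$ and $W\ge4bD$. Then there are affine subspaces $\Sigma_v$ over $\mathbb F_2$ such that*

*(a) every choice of labels satisfies fewer than $\zeta M$ faces;*

*(b) some pseudo-expectation of degree $W$ has $\mathcal S(Z_v)\subseteq\Sigma_v$ for all $v\in V_1\cup V_2$.*

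The proof is in Section 10. We will contradict (a) by means of the following relative of the Loomis-Whitney inequality [LW49].

Let $\mathbb P_v$ be the uniform distribution on the faces containing a node $v$, and let $B$ be a set of such faces. Its *interior* $B^\circ$ consists of those $\sigma\in B$ for which every adjacent face containing $v$ also lies in $B$.

**Lemma 4.2.** *Let $0<\xi<1$ and $\theta=(\xi/(2d^2))^{d^2}$, and assume that $\gamma\le\theta$. If $\mathbb P_v[B]<\theta$, then $\mathbb P_v[B^\circ]\le\xi\,\mathbb P_v[B]$.*

This is proved in Section 11. It matters for Theorem 1.1 that $1/\theta$ is only exponential in a power of $d$.

## 5 Borsuk Graphs over the Complex

Until the end of Section 8, $\epsilon$ is smaller than a suitable absolute constant.

**Parameters:** Put
$$\kappa=\frac{\epsilon^3}{12},\qquad\tau=\frac{\kappa^4}{8},\qquad\eta=\frac{\kappa\tau^2}{2600},\qquad\lambda=\frac{\tau^2\eta^2}{8}.$$
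Choose a power of two $d=\mathrm{poly}(1/\epsilon)$ such that the degree $\Delta$ of Fact 2.6(c) satisfies
$$d\ge\frac{2000\,\Delta^4}{\kappa\tau^2\lambda}.\tag{3}$$
Note that $\Delta\ge1/\eta$. Let $H$ be the graph on $[d]$ given by that fact. We call its vertices *positions*, and identify them with the types of the complex. Next put
$$t=\epsilon\sqrt d,\qquad\xi=\frac{\lambda^2}{4},\qquad\theta=\Big(\frac{\xi}{2d^2}\Big)^{d^2},\qquad\zeta=\frac{\tau\eta^2}{2}\Big(\frac{\tau\lambda\theta}{8}\Big)^2.$$
Take $b,\beta$ as in Lemma 4.1 and $\gamma=\min(\theta,\beta/4)$. Let $X$ be a complex from Corollary 2.3, and put $m=2bD^2$. The numbers $b$, $1/\beta$, $1/\gamma$, $q^{d^3}$, $D$ and $m$ are all at most $\exp(\mathrm{poly}(1/\epsilon))$, and none depends on $M$. We assume that $M$ is large enough that
$$W=\beta^2M/8\ge12\,dm,\tag{4}$$
and fix the labels and the pseudo-expectation of Lemma 4.1.

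The number of bits read by a term is governed by the following parameters. Let $s_1$ be the least integer with $(3/4)^{s_1}\le\tau^2/25$, and put
$$\delta=\frac{\rho_0\tau}{12s_1},\quad s_2=\Big\lceil\frac{\ln(3/\tau)}{\delta}\Big\rceil,\quad s=2s_1+q_0s_2,\quad k=\Big\lceil\Big(\frac{12s}{\tau}\Big)^2\Big\rceil,\quad \ell=k(\Delta+1)\Delta s.$$
Take the vectors $e(a)\in\mathbb R^p$ of Fact 2.6(b). Both $\ell$ and $p$ are $\mathrm{poly}(1/\epsilon)$.

**Records and cells:** For every node $w$, choose a set $U_w$ of exactly $m$ bits that contains $Z_v$ for each $v\in V_1\cup V_2$ lying in a common face with $w$. There are at most $2D$ such $v$, so this is possible. Put $U_\sigma=\bigcup_jU_{\sigma_j}$. We have
$$Z_{\sigma_1}\cup Z_{\sigma_2}\subseteq U_{\sigma_j}\quad\text{for every face }\sigma\text{ and every position }j.\tag{5}$$

A *record* of $w$ is an assignment $P\in\{0,1\}^{U_w}$. Let $w,w'$ be two nodes of a face. A pair $(P,P')$ of their records is *valid* if

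- $P$ and $P'$ agree on $U_w\cap U_{w'}$, and
- each of them restricts to a label in $\Sigma_v$ on every $Z_v$ contained in its domain.

Every $x\in\mathcal S(U_w\cup U_{w'})$ gives a valid pair. The strings $(\mathrm{Enc}(P),\mathrm{Enc}(P'))$ with $(P,P')$ valid form an affine space, so a circuit of size $\mathrm{poly}(m)$ recognizes them. Theorem 2.4, applied to this circuit, gives the *tests* of $\{w,w'\}$.

A *cell* is either a coordinate of the encoding of a node $w$ (a *code cell* of $w$) or a proof bit of a pair $\{w,w'\}$. An assignment $x$ gives every cell a value. The code cells of $w$ hold $\mathrm{Enc}(x|_{U_w})$. The proof cells of $\{w,w'\}$ hold a fixed correct proof for $(x|_{U_w},x|_{U_{w'}})$ if this pair is valid, and zeros otherwise. The nodes and pairs of nodes of a face $\sigma$ have at most $d^2\,\mathrm{poly}(m)$ cells in all, and their values depend only on $x|_{U_\sigma}$.

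**Rows and links:** Fix a face $\sigma$. A *probe* of a node is a list of $s_1$ independent uniform code cells of that node. A *row* for position $j$ consists of the following independent items:

- a probe of $\sigma_j$;
- for every neighbor $j'$ of $j$ in $H$, a probe of $\sigma_{j'}$ and $s_2$ independent uniform tests of $\{\sigma_j,\sigma_{j'}\}$.

The *view* of the row along the edge $jj'$ is the list of $s$ cells in its probes of $\sigma_j$ and $\sigma_{j'}$ and in its tests of $\{\sigma_j,\sigma_{j'}\}$. The *mark* of the row along $jj'$ is the cell at a uniformly random place of this list.

Along $jj'$, the mark of a row for $j$ and the mark of a row for $j'$ have the same distribution. To draw a *link* along $jj'$, first draw a cell from this distribution. Then independently draw a row for $j$ and a row for $j'$, each conditioned on having this cell as its mark. Each of the two rows, taken alone, has its usual distribution.

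The next experiment makes the random choices for all faces at once.

> **Experiment Sample.** All draws below are independent.
>
> (a) For every position $j$, and every tuple of nodes that a face can have at $j$ and its neighbors, draw $k$ rows for $j$. These rows are called *private*.
>
> (b) For every edge $jj'$ of $H$, and every tuple of nodes that a face can have at $j$, $j'$ and their neighbors, draw $k$ links along $jj'$.
>
> (c) A face $\sigma$ uses the draws indexed by its own nodes. Position $j$ then has $k$ private rows and $k\Delta$ rows from links. Let $Q^\sigma_j$ be the *set* of cells occurring in these rows.

A *configuration* over $\sigma$ is a possible value $Q=(Q_1,\dots,Q_d)$ of $Q^\sigma$. We have $|Q_j|\le\ell$. If $\sigma$ and $\sigma'$ differ only in type $i$, then every position at distance more than 2 from $i$ in $H$ has the same rows in both faces. This leaves out at most $2\Delta^2$ positions.

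An *answer* to $Q_j$ is an assignment of bits to its cells. We regard it as a string in $\{0,1\}^\ell$, by listing the cells in a fixed global order and padding with zeros. Let $a_j(x)$ be the answer given by $x$. An answer is *honest* if it equals $a_j(x)$ for some $x\in\mathcal S(U_\sigma)$. Honest answers pass all tests in the rows of $j$.

**The graph:** A *point* is a triple $z=(\sigma,Q,g)$, where $Q$ is a configuration over $\sigma$ and $g=(g_1,\dots,g_d)\in(\mathbb R^p)^d$. A *random point over $\sigma$* has $Q=Q^\sigma$ and an independent standard Gaussian $g$. Define
$$h_z(x)=\sum_{j=1}^d\sin\langle g_j,e(a_j(x))\rangle .$$
This is a function of $x|_{U_\sigma}$. The antipode $-z=(\sigma,Q,-g)$ satisfies $h_{-z}=-h_z$.

For a function $h$ of a set $U$ of at most $3dm$ bits, put $\|h\|=\max_{x\in\mathcal S(U)}|h(x)|$. This is defined by (4), and it does not depend on the choice of $U$, because restrictions of supports are onto. Consequently
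$$\mathrm{dist}(z,z')=\|h_z-h_{z'}\|+|\sigma\setminus\sigma'|$$
satisfies the triangle inequality. It is unchanged when both points are replaced by their antipodes.

**Lemma 5.1.** *There is an integer $\Lambda_1$ with $4/\epsilon\le\Lambda_1\le\exp(\mathrm{poly}(1/\epsilon))$, independent of $M$, such that the following holds for every integer $\Lambda\ge\Lambda_1$. Over each face $\sigma$ there is a multiset of $\Lambda$ points whose uniform element $\hat z$ can be coupled with a random point $z$ over $\sigma$ so that $\mathbb P[\mathrm{dist}(z,\hat z)>1]\le\epsilon/2$.*

*Proof.* Let $R=\lceil dp/\epsilon\rceil$. Round each coordinate of $g$ to the nearest multiple of $1/(dp)$ in $[-R,R]$. By Chebyshev's inequality, all coordinates lie in $[-R,R]$ except with probability $dp/R^2\le\epsilon/4$. In that case each $g_j$ moves by at most $1/d$, so the point moves by at most 1.

The rounded point takes at most
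$$\Lambda_0=(d^2\,\mathrm{poly}(m))^{d\ell}(2Rdp+1)^{dp}=\exp(\mathrm{poly}(1/\epsilon))$$
values. A distribution on $\Lambda_0$ values is within total variation distance $\Lambda_0/\Lambda$ of the uniform distribution on some multiset of size $\Lambda$. Take $\Lambda_1=\lceil4\Lambda_0/\epsilon\rceil$. $\square$

Fix such a $\Lambda$, and call the multiset over $\sigma$ the *cloud* of $\sigma$.

**Definition 5.2.** (*The graph $G$*) The vertices of $G$ are the $M\Lambda$ elements of the clouds. Two distinct vertices $z,z'$ are adjacent if $\mathrm{dist}(z,-z')\le2t$.

Since $2t<d$, adjacent vertices lie over faces that share a node. So $G$ has maximum degree at most $dD\Lambda$.

## 6 Nearly Matchings for the Lasserre System

**Theorem 6.1.** *For every $r\le W/(4dm)$, the level-$r$ Lasserre relaxation of $G$ has value at most $(1/2+2\epsilon)M\Lambda$.*

*Proof.* For a vertex $z$ over $\sigma$, let $f_z(x)$ be the indicator of $h_z(x)\le t$. It depends on at most $dm$ bits. If $zz'$ is an edge, then $h_z+h_{z'}\le2t$ on $\mathcal S(U_\sigma\cup U_{\sigma'})$, and so $f_z+f_{z'}\ge1$ there. Fact 3.1 gives a feasible solution.

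Fix $\sigma$ and $x\in\mathcal S(U_\sigma)$. For a random point $z$ over $\sigma$, the value $h_z(x)$ is a sum of the sines of $d$ independent standard Gaussians. Each summand is symmetric and bounded, and has variance $(1-e^{-2})/2>0.4$. By the Berry-Esseen theorem,
$$\mathbb P[h_z(x)\le t+1]\le\frac12+\frac{t+1}{\sqrt{0.8\pi d}}+O(d^{-1/2})\le\frac12+\epsilon .$$
By Lemma 5.1, the sum of $f_z(x)$ over the cloud of $\sigma$ is at most $(1/2+2\epsilon)\Lambda$. The pseudo-expectation of this sum is an average of its values on $\mathcal S(U_\sigma)$, so it obeys the same bound. $\square$

## 7 Preparatory Observations on Independent Sets

The goal of this section and the next is the following theorem.

**Theorem 7.1.** *Every independent set of $G$ has fewer than $\epsilon M\Lambda+M$ vertices.*

Assume for contradiction that an independent set of at least this size exists. Within one cloud, the vertices with $\|h_z\|\le t$ form a clique. After deleting at most one vertex per cloud, we therefore have a set $I$ of at least $\epsilon M\Lambda$ vertices such that
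$$\mathrm{dist}(z,-z')>2t\quad\text{for all }z,z'\in I,\text{ including }z=z'.\tag{6}$$

**Lemma 7.2.** *For every point $(\sigma,Q,g)$ there are vectors $c_j=c_j(\sigma,Q,g)$, $j\in[d]$, indexed by $\{0,1\}^\ell$ and measurable in $g$, with the following properties.*

*(a) There is a distribution $\nu$ on $\mathcal S(U_\sigma)$, depending on the point, such that $|c_j(a)|\le\mathbb P_{x\sim\nu}[a_j(x)=a]$ for all $j$ and $a$. In particular $\|c_j\|_1\le1$, and $c_j$ is supported on honest answers.*

*(b) For a random point over a uniform face, $\mathbb E\sum_j|c_j|^2\ge\kappa d$.*

*(c) Let $n\ge1$. If $|\sigma\setminus\sigma'|\le n$ and $Q_j=Q'_j$ for all but at most $n$ positions, then for every $g$,*
$$\sum_j|c_j(\sigma,Q,g)-c_j(\sigma',Q',g)|^2\le13n^2/\kappa.$$

*Proof.* Let $F_{\sigma,Q}(g)=\min_{z'\in I}\mathrm{dist}((\sigma,Q,g),z')$. This bounded Lipschitz function is obtained by finitely many maxima and minima from smooth functions of the form
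$$g\mapsto\pm h_{(\sigma,Q,g)}(x)+\text{constant},\qquad x\in\mathcal S(U_\sigma).$$
At almost every $g$, its gradient equals the gradient of one of these functions. Select the first such function in a fixed order. We obtain $x=x(g)\in\mathcal S(U_\sigma)$ and numbers $\phi_j(g)\in[-1,1]$ with
$$\nabla_{g_j}F_{\sigma,Q}(g)=\phi_j(g)\,e(a_j(x(g))).$$
In particular $|\nabla F_{\sigma,Q}|^2\le d$.

Put $\tilde g=\sqrt{1-\kappa}\,g+\sqrt\kappa\,g'$, where $g'$ is a standard Gaussian, and define
$$c_j(a)=\mathbb E_{g'}\big[\phi_j(\tilde g)\,\mathbf 1[a_j(x(\tilde g))=a]\big].$$
Then (a) holds, with $\nu$ the law of $x(\tilde g)$. The $j$th block of the smoothed gradient of Lemma 2.5 is $\sum_ac_j(a)e(a)$. For any coefficient vector $c$, Fact 2.6(b) gives
$$\Big|\,\big|\textstyle\sum_ac(a)e(a)\big|^2-|c|^2\Big|\le\|c\|_1^2/d.\tag{7}$$

For (b), fix $\sigma,Q$ and let $\rho=\mathbb P_g[F_{\sigma,Q}\le1]$. By (6) and the triangle inequality, $F_{\sigma,Q}(g)\le1$ implies $F_{\sigma,Q}(-g)\ge2t-1$. Since $g$ and $-g$ have the same law,
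$$\mathrm{Var}\,F_{\sigma,Q}\ge2\rho(t-1)^2\ge\rho t^2/2.$$
By Lemma 5.1, the average of $\rho$ over $\sigma,Q$ is at least $\epsilon/2$. So the average variance is at least $\epsilon^3d/4=3\kappa d$. By Lemma 2.5(b), the smoothed gradient has average squared norm at least $2\kappa d$. Now (7) gives $\mathbb E\sum_j|c_j|^2\ge2\kappa d-1\ge\kappa d$.

For (c), the points $(\sigma,Q,g)$ and $(\sigma',Q',g)$ are at distance at most $3n$ for every $g$. Hence $\|F_{\sigma,Q}-F_{\sigma',Q'}\|_\infty\le3n$. Apply Lemma 2.5(a) to this difference, and then apply (7) to each block. The sum in (c) is at most $9n^2/\kappa+4\le13n^2/\kappa$. $\square$

We write $c^2$ for the coordinatewise square of a vector $c$. If $|c|,|c'|\le1$, then
$$\|c^2\|_1\le1\qquad\text{and}\qquad\|c^2-c'^2\|_1\le2|c-c'|.\tag{8}$$

In the rest of the proof, $\sigma$ is a uniform face, $Q=Q^\sigma$, $g$ is a standard Gaussian, and $(j,j')$ is a uniform ordered edge of $H$. Let $\pi$ be the list of marks of the $k$ links that $\sigma$ uses along $jj'$. An answer $a$ to $Q_j$ or to $Q_{j'}$ gives these cells values $a(\pi)\in\{0,1\}^k$. For nonnegative weights $A,A'$ on the answers to $Q_j,Q_{j'}$, put
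$$\mathrm{agr}(A,A')=\sum_{a(\pi)=a'(\pi)}A(a)A'(a').$$

**Lemma 7.3.** $\mathbb E\,\mathrm{agr}(c_j^2,c_{j'}^2)\ge7\tau$.

*Proof.* Fix the point. Lemma 7.2(a) and Cauchy-Schwarz give
$$\mathbb E_{x\sim\nu}\,c_j(a_j(x))^2\ge\sum_a|c_j(a)|^3\ge|c_j|^4.$$
So for some $x$, the numbers $\psi_j=c_j(a_j(x))^2\in[0,1]$ have average at least $(\mathbb E_j|c_j|^2)^2$. The answers $a_j(x)$ agree on all common cells. Hence, by the expansion of $H$,
$$\mathbb E_{jj'}\,\mathrm{agr}(c_j^2,c_{j'}^2)\ge\mathbb E_{jj'}\psi_j\psi_{j'}\ge(\mathbb E_j|c_j|^2)^4-\lambda .$$
Average over the point. By Lemma 7.2(b) and convexity, the result is at least $\kappa^4-\lambda\ge7\tau$. $\square$

We next approximate $c_j$ in two ways by vectors that depend on less information. Let $Q_{-i}$ be the configuration with $Q_i$ omitted. The first approximation is
$$c_j^{(i)}=\mathbb E[c_j\mid\sigma,g,Q_{-i}]\qquad(i\ne j).$$

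For the second, let $J\subseteq[d]$ contain each position independently with probability $\eta$. Let $\omega$ consist of $g$, $J$, all links of Experiment Sample, and all private rows of positions outside $J$. Note that $\omega$ is independent of $\sigma$. For $j\in J$ put
$$\bar c_j=\mathbb E[c_j\mid\sigma,\omega,\text{ the private rows of position }j].$$
In both cases the conditioning determines $\sigma$ and $Q_j$. So both vectors have norm at most 1 and are supported on honest answers.

**Lemma 7.4.** *Conditioned on $j,j'\in J$,*
$$\mathbb E|c_j-c_j^{(j')}|^2\le\tau^2/200\qquad\text{and}\qquad\mathbb E|c_j-\bar c_j|^2\le\tau^2/100 .$$

*Proof.* For fixed $i\neq j$ let $\iota_{ij}=\mathbb E|c_j-c_j^{(i)}|^2$. Resample $Q_i$ conditionally on $\sigma$ and $Q_{-i}$. Jensen's inequality and Lemma 7.2(c) give $\sum_{j\ne i}\iota_{ij}\le13/\kappa$ for every $i$. Averaging over ordered edges,
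$$\mathbb E\,\iota_{j'j}\le\frac{13}{\kappa\Delta}\le\frac{13\eta}{\kappa}=\frac{\tau^2}{200}.$$
The event $j,j'\in J$ has the same probability for every edge and is independent of the point. This proves the first bound.

The private rows of position $i$ affect only $Q_i$. So averaging $c_j$ over these rows changes it by at most $\iota_{ij}$ in mean square. For fixed $j$ and $J$, the Efron-Stein inequality therefore gives $\mathbb E|c_j-\bar c_j|^2\le\sum_{i\in J\setminus\{j\}}\iota_{ij}$. Conditioned on $j,j'\in J$, the mean of this sum is at most $\mathbb E\,\iota_{j'j}+13\eta/\kappa\le\tau^2/100$. $\square$

## 8 Decoding an Independent Set

An answer to $Q_j$ *fits* a record $P$ of $\sigma_j$ if it agrees with $\mathrm{Enc}(P)$ on the probe of $\sigma_j$ in the first private row of $j$.

Consider one face $\sigma$ and one edge $jj'$. Fix the rows that $j$ and $j'$ receive along other edges. The $k$ links along $jj'$ and the private rows of $j$ and $j'$ remain random. A *strategy* for $j$ assigns to every possible set $Q_j$ a nonnegative vector $A$, supported on honest answers, with $\|A\|_1\le1$. Strategies $A'$ for $j'$ are defined in the same way.

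Suppose that a valid pair of records $(P_{\pi,\alpha},P'_{\pi,\alpha})$ is given for every $\pi$ and every $\alpha\in\{0,1\}^k$. Define
$$\mathrm{dec}(A,A')=\sum_\alpha\Big(\sum_{\substack{a(\pi)=\alpha\\ a\text{ fits }P_{\pi,\alpha}}}A(a)\Big)\Big(\sum_{\substack{a'(\pi)=\alpha\\ a'\text{ fits }P'_{\pi,\alpha}}}A'(a')\Big).\tag{9}$$
This is the part of $\mathrm{agr}(A,A')$ that the records explain.

**Lemma 8.1.** *For any two strategies, the valid pairs can be chosen so that $\mathbb E\,\mathrm{dec}(A,A')\ge\mathbb E\,\mathrm{agr}(A,A')-\tau$.*

The proof is in Section 12. The records it produces depend on the edge, so we now define lists that do not. For $j\in J$ and a record $P$ of $\sigma_j$, let
$$\mu_j^\sigma(P)=\mathbb E\Big[\sum_{a\text{ fits }P}\bar c_j(a)^2\ \Big|\ \sigma,\omega\Big].$$
Only the private rows of $j$ are random in this expectation.

**Lemma 8.2.** *For all $\sigma$, $\omega$ and $j\in J$, at most $4/\tau$ records have $\mu^\sigma_j(P)\ge\tau/2$.*

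*Proof.* The numbers $\mu_j^\sigma(P)$ are measures of events in a space of total measure at most 1. An answer can fit two different records only if their encodings agree on the probe. So any two of the events intersect in measure at most $(3/4)^{s_1}\le\tau^2/25$. If there were $n=\lfloor4/\tau\rfloor+1\le5/\tau$ such records, the union of their events would have measure at least $n\tau/2-n^2\tau^2/50>1$. $\square$

Call an edge $jj'$ *good* for $(\sigma,\omega)$ if $j,j'\in J$ and some valid pair $(P,P')$ has $\mu_j^\sigma(P)\ge\tau$ and $\mu_{j'}^\sigma(P')\ge\tau$.

**Lemma 8.3.** *A random edge is good for a random $(\sigma,\omega)$ with probability at least $2\tau\eta^2$.*

*Proof.* Condition throughout on $j,j'\in J$, an event of probability $\eta^2$. Put $A=(c_j^{(j')})^2$ and $A'=(c_{j'}^{(j)})^2$, and let $\tau_0=\tau/\sqrt{200}$. By (8) and Lemma 7.4,
$$\mathbb E\|c_j^2-A\|_1\le2\tau_0,\qquad\mathbb E\|A-\bar c_j^2\|_1\le(2+2\sqrt2)\tau_0\le5\tau_0,$$
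and likewise for $j'$. The forms agr and dec have coefficients in $\{0,1\}$. Thus, on vectors of $\ell_1$ norm at most 1, they are 1-Lipschitz for $\|\cdot\|_1$ in each argument.

Fix $\sigma$, $g$, the edge, and all draws other than the links along $jj'$ and the private rows of $j,j'$. Then $A$ depends only on $Q_j$ and $A'$ only on $Q_{j'}$, so they are strategies. Choose valid pairs by Lemma 8.1. These pairs do not depend on the private rows of $j$ or $j'$. Averaging over what was fixed and using Lemma 7.3, we get
$$\mathbb E\,\mathrm{dec}(\bar c_j^2,\bar c_{j'}^2)\ge7\tau-4\tau_0-\tau-10\tau_0\ge5\tau.\tag{10}$$

Now fix everything except the private rows of $j$ and $j'$. Since both positions are in $J$, the two factors in each term of (9), evaluated at $(\bar c_j^2,\bar c_{j'}^2)$, depend on the private rows of $j$ and of $j'$ respectively. They are therefore independent. Let $w_\alpha$ and $w'_\alpha$ be their means. The conditional mean of dec is $\sum_\alpha w_\alpha w'_\alpha$, and
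$$\sum_\alpha w_\alpha\le1,\quad\sum_\alpha w'_\alpha\le1,\quad w_\alpha\le\mu_j^\sigma(P_{\pi,\alpha}),\quad w'_\alpha\le\mu^\sigma_{j'}(P'_{\pi,\alpha}).$$
If the edge is not good, then $\min(w_\alpha,w'_\alpha)<\tau$ for every $\alpha$, so the conditional mean is at most $2\tau$. It is always at most 1. By (10), the edge is good with conditional probability at least $3\tau$. $\square$

By Lemma 8.3 we can **fix $\omega$** so that, on average over $\sigma$, at least a $2\tau\eta^2$ fraction of the edges of $H$ are good. Call a face *rich* if at least a $\tau\eta^2$ fraction of the edges are good for it. At least a $\tau\eta^2$ fraction of the faces are rich.

For $v\in V_1\cup V_2$ and a label $\chi\in\Sigma_v$, define $B_{v,\chi}$ as follows. It is the set of faces $\sigma$ containing $v$ for which at least $\lambda d/2$ positions $j\in J$ have a record $P$ with
$$\mu_j^\sigma(P)\ge\tau/2\qquad\text{and}\qquad P|_{Z_v}=\chi.$$
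The restriction makes sense by (5). By Lemma 8.2, a face lies in $B_{v,\chi}$ for at most $8/(\tau\lambda)$ labels $\chi$. Thus
$$\sum_{\chi\in\Sigma_v}\mathbb P_v[B_{v,\chi}]\le\frac8{\tau\lambda}.\tag{11}$$

**Lemma 8.4.** *If $\sigma$ is rich, there are labels $\chi_1\in\Sigma_{\sigma_1}$ and $\chi_2\in\Sigma_{\sigma_2}$ that agree on the bits of $\sigma$, such that $\sigma\in B^\circ_{\sigma_1,\chi_1}\cap B^\circ_{\sigma_2,\chi_2}$.*

*Proof.* Let $\chi$ range over the assignments to $Z_{\sigma_1}\cup Z_{\sigma_2}$ whose two restrictions $\chi_1,\chi_2$ are labels. Let $S_\chi$ be the set of $j\in J$ that have a record $P$ extending $\chi$ with $\mu_j^\sigma(P)\ge\tau$. By Lemma 8.2, $\sum_\chi|S_\chi|\le4d/\tau$. By (5) and the definition of validity, every good edge lies inside some $S_\chi$. The expansion of $H$ now gives
$$\tau\eta^2\le\sum_\chi\frac{|S_\chi|}{d}\Big(\frac{|S_\chi|}d+\lambda\Big)\le\frac4\tau\Big(\max_\chi\frac{|S_\chi|}d+\lambda\Big).$$
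Since $\tau^2\eta^2/4=2\lambda$, some $\chi$ has $|S_\chi|\ge\lambda d$. Fix this $\chi$. Then $\sigma$ lies in both $B_{\sigma_1,\chi_1}$ and $B_{\sigma_2,\chi_2}$.

Let $\sigma'$ be any face adjacent to $\sigma$. Call a position *far* if its distance in $H$ from the changed type exceeds 2. All but at most $2\Delta^2$ positions are far. So Lemma 7.2(c) applies with $n=2\Delta^2$, for every outcome of Experiment Sample. Write $\bar c_j^\sigma$ and $\bar c_j^{\sigma'}$ for the vectors $\bar c_j$ of the two faces. Jensen's inequality gives, for our fixed $\omega$,
$$\sum_{j\in J}\mathbb E|\bar c_j^\sigma-\bar c_j^{\sigma'}|^2\le52\Delta^4/\kappa.$$

A far position has the same node and the same rows in both faces. For such a position $j\in J$, (8) gives
$$|\mu_j^\sigma(P)-\mu_j^{\sigma'}(P)|\le2\big(\mathbb E|\bar c_j^\sigma-\bar c_j^{\sigma'}|^2\big)^{1/2}\quad\text{for every record }P.$$
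The right side exceeds $\tau/2$ for at most $832\Delta^4/(\kappa\tau^2)$ positions. By (3),
$$2\Delta^2+\frac{832\Delta^4}{\kappa\tau^2}\le\frac{\lambda d}2 .$$
So at least $\lambda d/2$ positions of $S_\chi$ have a record $P$ extending $\chi$ with $\mu_j^{\sigma'}(P)\ge\tau/2$. Hence, for $i=1,2$, we have $\sigma'\in B_{\sigma_i,\chi_i}$ whenever $\sigma'$ contains $\sigma_i$. $\square$

*Proof.* (of Theorem 7.1) For $v\in V_1\cup V_2$ let $L_v=\{\chi\in\Sigma_v:\mathbb P_v[B_{v,\chi}]\ge\theta\}$. By (11), $|L_v|\le8/(\tau\lambda\theta)$. By Lemma 4.2 and (11),
$$\sum_{\chi\notin L_v}\mathbb P_v[B^\circ_{v,\chi}]\le\frac{8\xi}{\tau\lambda}=\frac{\tau\eta^2}4 .$$
Apply this to the nodes of type 1 and to those of type 2. It follows that, for at least a $\tau\eta^2/2$ fraction of all faces $\sigma$, the face is rich and the two labels of Lemma 8.4 lie in $L_{\sigma_1}$ and $L_{\sigma_2}$.

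Give each $v$ an independent uniform label from $L_v$, or any label if $L_v$ is empty. The expected fraction of satisfied faces is at least $(\tau\eta^2/2)(\tau\lambda\theta/8)^2=\zeta$. This contradicts Lemma 4.1(a). $\square$

## 9 The Level-$r$ Lasserre Integrality Gap

*Proof.* (of Theorem 1.1) It suffices to prove the theorem for small $\epsilon$, with $3\epsilon$ in place of $\epsilon$ in (a) and (b). Rescaling $\epsilon$ and increasing $C$ then gives the stated form.

Let $N\ge K$, where $C$ is sufficiently large. Apply Corollary 2.3 with $M_0=N/\Lambda_1$, and put $\Lambda=\lfloor N/M\rfloor$. Then
$$\Lambda_1\le\Lambda\le q^{d^2}\Lambda_1=\exp(\mathrm{poly}(1/\epsilon)).$$
The conditions $M_0\ge q^{d^3}$ and (4) require only $N\ge\exp(\mathrm{poly}(1/\epsilon))$, so they hold. Add $N-M\Lambda<M$ isolated vertices to $G$. The maximum degree is at most $dD\Lambda\le K$.

We have $M\le N/\Lambda_1\le\epsilon N/4$. By Theorem 7.1, every independent set has at most $\epsilon N+2M\le3\epsilon N$ vertices, which proves (a).

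In the proof of Theorem 6.1, give the isolated vertices the function 0. We get a solution of value at most $(1/2+2\epsilon)N$ at every level up to
$$\frac W{4dm}=\frac{\beta^2M}{32\,dm}\ge\frac{\beta^2N}{64\,dm\Lambda}\ge\frac NK .$$
This proves (b). $\square$

*Proof.* (of Theorem 1.2) Put $c=1/C$ and $\epsilon=(\ln(N/r))^{-c}$. If $\epsilon\ge1/2$ there is nothing to prove. Otherwise Theorem 1.1 applies with $K=N/r\le N$, and the gap at level $r$ is at least $(1-\epsilon)/(1/2+\epsilon)\ge2-6\epsilon$. The claim for the two weaker systems follows from Section 3. $\square$

The value of the exponent remains open. A positive answer to the next question would match the exponent of [MT18].

**Question 9.1.** *Is the worst-case integrality gap at level $r$ at least $2-(\log(N/r))^{-1/2+o(1)}$ as $N/r\to\infty$?*

# Appendix

## 10 Proofs of Lemmata

*Proof.* (of Corollary 2.3) Choose a prime $q\in[4d^2/\gamma^2,8d^2/\gamma^2]$. The complex of Theorem 2.2 has $q^{(d^2-1)(s-1)}|SL_d(\mathbb F_q)|$ faces. For $s=d$ this is at most $q^{d^3}$, which also bounds $D$. Consecutive sizes differ by a factor less than $q^{d^2}$, so some $s$ gives the required $M$.

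To prove (1), condition on some nodes and let $n\ge2$ types remain. Let $f(\sigma_i)$ and $f'(\sigma_j)$ have mean 0 and variance 1. Consider the function on the remaining nodes that equals $f$ on type $i$, equals $f'$ on type $j$, and is 0 elsewhere. It has mean 0 and squared norm $2/n$. Its quadratic form for the walk is $2\,\mathbb E[ff']/(n(n-1))$. Hence
$$\mathbb E[ff']\le\frac{n-1}{\sqrt q-d+2}\le\gamma.$$
Centering and scaling general functions gives (1). $\square$

*Proof.* (of Lemma 2.5) Gaussian integration by parts gives
$$\sqrt\kappa\,u_F(g)=\mathbb E_{g'}\big[g'\,F(\sqrt{1-\kappa}\,g+\sqrt\kappa\,g')\big].$$
The coordinates of $g'$ are orthonormal, so (a) follows from Bessel's inequality.

Let $w_n$ be the squared norm of the degree-$n$ Hermite component of $F$. Then
$$\mathrm{Var}\,F=\sum_{n\ge1}w_n,\qquad\mathbb E|\nabla F|^2=\sum_{n\ge1}nw_n,\qquad\mathbb E|u_F|^2=\sum_{n\ge1}n(1-\kappa)^{n-1}w_n.$$
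Bernoulli's inequality gives $1\le n(1-\kappa)^{n-1}+\kappa n$ for $n\ge1$, and (b) follows. $\square$

*Proof.* (of Lemma 4.1) Let $n=M/D$ be the number of nodes of each type.

*The labels.* Split $\mathbb F_2^{bD}$ into $D$ blocks of $b$ bits. At most $2^{(H_2(\beta)+b\beta)D}<2^D$ vectors have at most $\beta D$ nonzero blocks, where $H_2$ is the binary entropy. A nonzero vector lies in the kernel of a random $D\times bD$ matrix with probability $2^{-D}$. So there is a linear code with at most $2^D$ words, all of whose nonzero dual words have more than $\beta D$ nonzero blocks.

For $v\in V_1\cup V_2$, let $\mathcal C_v$ be a copy of this code on $Z_v$, with one block per face. Put $\Sigma_v=\mathcal C_v+o_v$, where the shifts $o_v$ are independent and uniform.

*Part (a).* There are at most $2^{2nD}=4^M$ ways to choose a codeword for every $v$. For a fixed choice, the faces are satisfied independently, each with probability $2^{-b}$. The probability that some choice satisfies at least $\zeta M$ faces is therefore at most $4^M2^M2^{-b\zeta M}<1$. Fix shifts for which no choice does.

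*Part (b).* A *derivation* is a tuple $E=(E_v)_{v\in V_1\cup V_2}$ with $E_v\in\mathcal C_v^\perp$. Its size $|E|$ is the number of nonzero $E_v$. Its sum is $\partial E=\sum_vE_v\in\mathbb F_2^{bM}$, and its sign is $(-1)^{\sum_v\langle E_v,o_v\rangle}$.

Put $R=\beta n/2$, and note that $R\ge1$ because $W\ge4bD$. Suppose $|E|\le R$. By (1), the number of faces $\sigma$ with both $E_{\sigma_1}$ and $E_{\sigma_2}$ nonzero is at most $D(|E|^2/(4n)+\gamma|E|/2)$. Only on these faces can blocks cancel, and each cancellation removes two nonzero blocks. So the Hamming weight of $\partial E$ satisfies
$$\mathrm{wt}(\partial E)\ge D|E|\Big(\beta-\frac{|E|}{2n}-\gamma\Big)\ge\frac{\beta D|E|}2.\tag{12}$$

Call a vector $S$ of weight at most $W$ *derivable* if $S=\partial E$ for some $E$ with $|E|\le R$. By (12), such an $E$ in fact has $|E|\le2W/(\beta D)=R/2$. This has two consequences.

- The derivation is unique. Indeed, the sum of two derivations of $S$ has size at most $R$ and sum 0, so it vanishes by (12).
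- If $S,S'$ are derivable and $\mathrm{wt}(S+S')\le W$, then $S+S'$ is derivable, and its sign is the product of the two signs.

For $\mathrm{wt}(S)\le W$, define $\tilde{\mathbb E}(-1)^{\langle S,x\rangle}$ to be the sign of $S$ if $S$ is derivable, and 0 otherwise. Then $\tilde{\mathbb E}1=1$.

On vectors of weight at most $W/2$, the relation "$S+S'$ is derivable" is an equivalence. The matrix $\tilde{\mathbb E}(-1)^{\langle S+S',x\rangle}$ is block diagonal with respect to its classes. In the class of $S_0$, the $(S,S')$ entry is the product of the signs of $S+S_0$ and $S'+S_0$. Each block is thus positive semidefinite, and $\tilde{\mathbb E}$ is a pseudo-expectation of degree $W$.

Finally, every $S\in\mathcal C_v^\perp$ is derivable with sign $(-1)^{\langle S,o_v\rangle}$. So every $x\in\mathcal S(Z_v)$ satisfies $\langle S,x\rangle=\langle S,o_v\rangle$ for all such $S$, which means that $x\in\Sigma_v$. $\square$

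## 11 Small Sets have Small Interiors (proof of Lemma 4.2)

Number the types other than that of $v$ as $1,\dots,d-1$. All faces in this proof contain $v$.

For $i\le j$, let $b_{i,j}(\sigma)$ be the density of $B$ among the faces that agree with $\sigma$ outside the types $i,\dots,j$. Let $b_{i,i-1}$ be the indicator of $B$. Put $L=d^2/\xi$. For $i<j$, call $\sigma\in B$ *exceptional* for $(i,j)$ if
$$b_{i,j-1}\,b_{i+1,j}>L\,(b_{i,j}+\gamma)\,b_{i+1,j-1}.\tag{13}$$

Condition on the nodes outside the types $i,\dots,j$. Then $b_{i,j-1}$ is a function of $\sigma_j$ and $b_{i+1,j}$ is a function of $\sigma_i$. Both take values in $[0,1]$ and have mean $b_{i,j}$. By (1), their product has conditional mean at most $b_{i,j}(b_{i,j}+\gamma)$.

Whether (13) holds is determined by the nodes outside the types $i+1,\dots,j-1$. Therefore
$$\mathbb P_v[\sigma\text{ is exceptional for }(i,j)]=\mathbb E\big[b_{i+1,j-1}\mathbf 1_{(13)}\big]\le\mathbb E\,\frac{b_{i,j-1}\,b_{i+1,j}}{L(b_{i,j}+\gamma)}\le\frac{\mathbb P_v[B]}L .$$
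Summing over $(i,j)$, the exceptional faces have measure at most $\xi\,\mathbb P_v[B]$. It remains to show that every interior face is exceptional for some pair.

Suppose that $\sigma\in B^\circ$ is not. All the numbers $b_{i,j}(\sigma)$ are positive, since $\sigma\in B$. We prove by induction on $n=j-i\ge0$ that
$$b_{i,j}\ge(2L)^{-n}\,b_{i,j-1}.\tag{14}$$
For $n=0$ both sides equal 1, because $\sigma$ is interior. For $n\ge1$, the failure of (13) and the induction hypothesis for $(i+1,j)$ give
$$b_{i,j}+\gamma\ge\frac{b_{i,j-1}}L\cdot\frac{b_{i+1,j}}{b_{i+1,j-1}}\ge2\,(2L)^{-n}\,b_{i,j-1}.$$
The induction hypothesis for $(i,i),\dots,(i,j-1)$ gives
$$(2L)^{-n}b_{i,j-1}\ge(2L)^{-n(n+1)/2}\ge(2L)^{-d^2}=\theta\ge\gamma.$$
Subtracting $\gamma$ proves (14).

Multiplying (14) for $i=1$ and $j=1,\dots,d-1$ gives $\mathbb P_v[B]=b_{1,d-1}\ge\theta$, contrary to the assumption. $\square$

## 12 From Agreeing Answers to Valid Records (proof of Lemma 8.1)

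Each of $j$ and $j'$ has $2k$ random rows, $k$ from links and $k$ private. For either position alone, these rows are independent and identically distributed. A strategy depends only on the set of cells, so it is a symmetric function of the $2k$ rows. Given $\pi$, the rows of $j$ are independent of those of $j'$. All views and marks below are along $jj'$.

Call a pair of answers *agreeing* if $a(\pi)=a'(\pi)$, and denote the common value by $\alpha$. The *weight* of a family of pairs is the expectation of the sum of $A(a)A'(a')$ over the family.

Given $\pi$, let $A_\alpha$ be the expected $A$-mass of the answers with $a(\pi)=\alpha$. For a cell $o$ and a bit $i$, let $A_\alpha(o,i)$ be the expected $A$-mass of the answers with $a(\pi)=\alpha$ and $a(o)=i$, when the first private row is also conditioned to have mark $o$. Put $A_\alpha(o)=A_\alpha(o,0)+A_\alpha(o,1)$. Define the primed quantities in the same way for $j'$. Below, $o$ has the distribution of a mark and is independent of $\pi$.

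**One more link rarely creates a disagreement.** Consider the modified experiment in which the two first private rows are replaced by a $(k+1)$st link. The rows of each position keep their distribution, so the strategies are still defined. By symmetry, the weight of the pairs that disagree on the $i$th mark and on no other is the same for all $i\le k+1$. These families are disjoint, and the total weight is at most 1. Taking $i=k+1$ gives
$$\mathbb E_{\pi,o}\sum_\alpha\big(A_\alpha(o,0)A'_\alpha(o,1)+A_\alpha(o,1)A'_\alpha(o,0)\big)\le\frac1{k+1}.\tag{15}$$

**One private row has little effect.** Fix $\pi$. Let $Y$ be the random vector whose $\alpha$-coordinate is the $A$-mass of the answers with $a(\pi)=\alpha$. Then $|Y|\le1$. The $k$ vectors $\mathbb E[Y\mid i\text{th private row}]-\mathbb EY$ are orthogonal components of $Y$, and by symmetry they have equal norms. So each has mean square at most $1/k$. Conditioning only on the mark of the first private row, Jensen's inequality gives
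$$\mathbb E_o\sum_\alpha(A_\alpha(o)-A_\alpha)^2\le\frac1k.\tag{16}$$
The same holds for $A'$.

**A common table.** For $u,u'\in[0,1]$ we have
$$\min(u+u',\,2-u-u')\le2\big(u(1-u')+u'(1-u)\big).$$
Indeed, by symmetry we may assume $u+u'\le1$, and then $4uu'\le(u+u')^2\le u+u'$.

Apply this with $u=A_\alpha(o,1)/A_\alpha(o)$ and $u'=A'_\alpha(o,1)/A'_\alpha(o)$. We obtain a bit $T=T_{\pi,\alpha}(o)$ such that
$$A_\alpha(o,1-T)\,A'_\alpha(o)+A_\alpha(o)\,A'_\alpha(o,1-T)$$
is at most twice the corresponding term of (15). If a denominator vanishes, or if $o$ is never a mark, choose the bit arbitrarily.

Sum over $\alpha$ and take expectations. Then replace the factors $A'_\alpha(o)$ and $A_\alpha(o)$ by $A'_\alpha$ and $A_\alpha$. By (16) and Cauchy-Schwarz, each replacement costs at most $1/\sqrt k$. Thus
$$\mathbb E_{\pi,o}\sum_\alpha\big(A_\alpha(o,1-T)\,A'_\alpha+A_\alpha\,A'_\alpha(o,1-T)\big)\le\frac2{k+1}+\frac2{\sqrt k}\le\frac4{\sqrt k}.$$

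Return to the original experiment. The first term above is the weight of the agreeing pairs in which $a$ differs from $T_{\pi,\alpha}$ at a random place in the view of the first private row of $j$. The second term has the same meaning for $a'$. A view has $s$ places. Hence we may discard agreeing pairs of weight at most $4s/\sqrt k\le\tau/3$, so that in all remaining pairs both answers equal $T_{\pi,\alpha}$ on the whole view of their first private row.

**Decoding the table.** The table $T_{\pi,\alpha}$ does not depend on the private rows. We use this as follows. Suppose that for each $(\pi,\alpha)$ we specify an event of probability at most $\rho$ concerning the first private row of $j$. Then the agreeing pairs whose event occurs have weight at most $\rho\,\mathbb E_\pi\sum_\alpha A'_\alpha\le\rho$. The same holds with $j$ and $j'$ exchanged.

First consider the $(\pi,\alpha)$ for which $T_{\pi,\alpha}$ fails at least a $\delta$ fraction of the tests of $\{\sigma_j,\sigma_{j'}\}$. For these, choose the valid pair arbitrarily. In a remaining pair the answer $a$ is honest, so $T_{\pi,\alpha}$ passes the $s_2$ tests in the view of the first private row of $j$. This event has probability at most $e^{-\delta s_2}\le\tau/3$. We discard all remaining pairs with such $(\pi,\alpha)$, losing weight at most $\tau/3$.

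For every other $(\pi,\alpha)$, Theorem 2.4 gives a valid pair $(P_{\pi,\alpha},P'_{\pi,\alpha})$ whose encoding is within relative distance $\delta/\rho_0$ of $T_{\pi,\alpha}$ on the code cells of the two nodes. On the code cells of either node alone, the relative distance is at most $2\delta/\rho_0$. So the probe of $\sigma_j$ in the first private row of $j$ meets a difference with probability at most $2s_1\delta/\rho_0=\tau/6$, and likewise for $j'$. We discard the pairs for which this happens, losing weight at most $\tau/3$.

In every agreeing pair that is left, $a$ fits $P_{\pi,\alpha}$ and $a'$ fits $P'_{\pi,\alpha}$. The discarded weight is at most $\tau$, which proves the lemma. $\square$
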